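# A Short Proof of the Finite Dominating Set Theorem for Planar Multifacility Location Problems with Tree Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider new facilities in the plane whose interactions form a tree, with polyhedral gauges as distances and nonempty convex polyhedral feasible regions. Maier, Ullmert and Hamacher showed that, after contracting adjacent facilities that coincide, an optimal solution can be built by repeatedly intersecting rays and construction lines. We give a short proof of this theorem, which rests on the fact that a forest has fewer edges than vertices. It shows that every extreme point of the optimal set can be built in this way, in a number of rounds bounded by the diameter of the tree. An extreme point exists whenever some demand point has positive weight. The only instances without one are invariant under translation along a line, and for these the theorem is false.

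**Keywords:** Multifacility Location, Finite Dominating Set, Polyhedral Gauges, Extreme Points

## 1 Introduction

A planar median problem asks for sites that minimize a weighted sum of distances. Although there is a continuum of possible sites, one can often describe in advance a finite set of candidates that contains an optimal solution. Such a set is called a finite dominating set (FDS). For a single facility and polyhedral gauges, the candidates are the crossings of certain rays issuing from the demand points. If several new facilities interact, each of them also emits rays that may determine the others, and it is not clear that they can be located one after another.

Maier, Ullmert and Hamacher [MUH18, Theorem 4.10] proved that this is possible if the interaction graph is a tree, the feasible regions are polyhedral, and adjacent facilities never coincide in an optimal solution. They treat coinciding facilities by contraction [MUH18, Corollary 4.13].

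In this paper we prove both results by counting degrees of freedom. Take an extreme point of the optimal set in which adjacent facilities are distinct, and suppose that the recursive construction misses $s\ge 1$ facilities. Each of them can slide along a line. They are joined by at most $s-1$ edges, and keeping the direction of an edge costs one linear equation. So a nonzero motion remains. The objective is locally affine along it, which is impossible at an extreme point. The only instances we exclude are those that are invariant under translation along a line, for which there are no candidate points at all (Remark 3.3).

Section 2 reviews related work and Section 3 defines the problem. Section 4 contains the construction of the FDS and the proof. We close with a summary and an open question in Section 5.

## 2 Literature Review

Ward and Wendell [WW85] formulated location problems with block norms as linear programs. Durier and Michelot [DM85] described the subdivision of the plane into cells on which a single facility objective is affine. Lemma 4.4 below is a form of this classical picture, and we include its proof.

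Recursively defined grids also occur for Steiner trees. Lee and Shen [LS96] extended the rectilinear grid of Hanan [Han66] to a multi-level grid for uniform orientations, and Li, Leung and Wong [LLW01] treated arbitrary fixed orientations. These results concern shortest networks under a single norm, without weights or feasible regions.

The closest work is [MUH18]. The recursive intersection points, the FDS theorem and the contraction of coinciding facilities are all due to its authors, and theirs is the only earlier proof of the theorem that we know. It fixes dual multipliers from the optimality conditions of [LMP90], truncates the cells by a bounding box, and introduces a second recursion for families of polygons. It then removes a leaf of the tree and distinguishes five cases in the induction step. Our proof uses none of these steps and no result of [MUH18].

The tools we use instead are standard. Comparing the numbers of variables and tight constraints at an extreme point is a basic device of linear programming; see for instance [LRS11]. Motions that preserve the direction of every edge are known in rigidity theory as parallel redrawings [Whi96]. Our contribution is to apply this count to the facilities that the recursion misses.

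## 3 Problem Definitions

### 3.1 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\operatorname{bd}(S)$ for the boundary of $S\subseteq\mathbb R^2$. By $\operatorname{Ext}(S)$ we mean the set of points of a set $S$ that are not the midpoint of a nondegenerate segment contained in $S$. For convex $S$ these are the usual extreme points. Vectors, rays and lines are *parallel* if their directions are linearly dependent.

Let $B\subseteq\mathbb R^2$ be a convex polygon with the origin in its interior. Its *polyhedral gauge* is
$$\gamma(v)=\inf\{\mu>0\mid v\in\mu B\}.$$
The *fundamental rays* $\mathbb R_{\ge0}b$, $b\in\operatorname{Ext}(B)$, divide the plane into closed pointed sectors, and $\gamma$ is linear on each sector. For $u$ in the polar set $B^\circ$, the normal cone of $B^\circ$ at $u$ is
$$N_{B^\circ}(u)=\{v\mid\langle u,v\rangle=\gamma(v)\}.$$
The cones of this form are exactly $\{0\}$, the fundamental rays and the sectors. We need one property of $\gamma$:

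$$\text{If $y$ is parallel to every fundamental ray containing $v$, then $t\mapsto\gamma(v+ty)$ is affine near $0$.}\tag{1}$$

Indeed, if $v=0$, then $v$ lies on two non-parallel rays, so $y=0$. Otherwise $v+ty$ stays on one ray, or in the interior of one sector, for small $|t|$.

### 3.2 Problem Definitions

Let $a_1,\dots,a_M\in\mathbb R^2$ be the demand points. The new facilities are indexed by $[K]$, and $E_X$ is an orientation of the edges of a tree on $[K]$. The *diameter* $\delta\le K-1$ is the number of edges of a longest path in the undirected tree. Facility $k$ serves a possibly empty set $\mathcal M_k\subseteq[M]$ of demand points. Its feasible region $F_k\neq\emptyset$ is the intersection of finitely many closed half-planes. It may be the whole plane or have empty interior.

**Definition 3.1**
The *multifacility location problem with tree structure* asks for $X=(x_1,\dots,x_K)$ solving

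$$
\begin{aligned}
\min\quad&\Phi(X)=\sum_{(k,l)\in E_X}\tilde w_{kl}\,\tilde\gamma_{kl}(x_k-x_l)+\sum_{k\in[K]}\sum_{m\in\mathcal M_k}w_{km}\,\gamma_{km}(x_k-a_m)\\
\text{s.t.}\quad&x_k\in F_k\qquad\forall k\in[K].
\end{aligned}\tag{P}
$$

Here all weights are positive, and $\tilde\gamma_{kl}$, $\gamma_{km}$ are polyhedral gauges with unit balls $\tilde B_{kl}$, $B_{km}$. The gauges need not be symmetric. The set of optimal solutions is denoted by $\mathrm{OPT}$.

**Definition 3.2**
Problem (P) has *minimal dimension* if $x_k\ne x_l$ for all $(k,l)\in E_X$ and all $X\in\mathrm{OPT}$. It is *anchored* unless all $\mathcal M_k$ are empty and there is a $y\neq0$ with $F_k+\mathbb Ry=F_k$ for all $k$.

**Remark 3.3**
One demand point of positive weight, or one bounded region, makes (P) anchored. The condition is implicit in [MUH18], whose proof uses compact level sets. It cannot be dropped. If (P) is not anchored, then the only cells in the sense of Definition 4.1 are the regions $F_k$, and these have no extreme points. So all candidate sets defined below are empty, both for (P) and for its contractions.

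## 4 Finite Dominating Sets

The first two definitions are those of [MUH18, Definitions 4.1, 4.2 and 4.8].

**Definition 4.1**
A *cell* of facility $k$ is a set
$$C=F_k\cap\bigcap_{m\in\mathcal M_k}\bigl(a_m+N_{B_{km}^\circ}(u_m)\bigr),\qquad u_m\in B_{km}^\circ .$$
The set $\mathcal I_k$ of *intersection points* is the union of the sets $\operatorname{Ext}(C)$ over all cells $C$ of $k$. The set $CL_k$ of *construction lines* is the union of the sets $\operatorname{bd}(C)$.

For adjacent $k$ and $l$, put
$$D_{kl}=\begin{cases}\operatorname{Ext}(\tilde B_{kl})&\text{if }(k,l)\in E_X,\\ -\operatorname{Ext}(\tilde B_{lk})&\text{if }(l,k)\in E_X.\end{cases}$$
Thus $x_k$ lies on a ray $x_l+\mathbb R_{\ge0}b$ with $b\in D_{kl}$ exactly when the argument of the gauge of this edge lies on the corresponding fundamental ray.

**Definition 4.2 (Recursive intersection points)**
Let $\mathcal I_k^0=\mathcal I_k$. For $i\geq1$, a point $x$ belongs to $\mathcal I_k^i$ if one of the following holds.

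- **(i)** $x\in\mathcal I_k^{i-1}$.
- **(ii)** $x\in\operatorname{Ext}\bigl((x_l+\mathbb R_{>0}b)\cap CL_k\bigr)$ for a neighbor $l$ of $k$, a point $x_l\in\mathcal I_l^{i-1}$ and some $b\in D_{kl}$.
- **(iii)** $x\in F_k$, and $x$ is the only common point of two rays $x_{l_z}+\mathbb R_{\ge0}b_z$, $z=1,2$. Here $l_1\ne l_2$ are neighbors of $k$, $x_{l_z}\in\mathcal I_{l_z}^{i-1}$ and $b_z\in D_{kl_z}$.

The set of *recursive intersection points* is $\mathcal I_{rec}=\mathcal I_1^{K-1}\times\dots\times\mathcal I_K^{K-1}$.

Each facility has finitely many cells and each round adds finitely many points, so $\mathcal I_{rec}$ is finite. One may also read the definition more strictly, requiring the points $x_l$ in (ii) and (iii) to be coordinates of the solution under consideration. Our proof satisfies this requirement too.

It is convenient to express Definition 4.1 in terms of rays and lines.

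**Definition 4.3**
The *walls* of facility $k$ are the boundary lines of the half-planes defining $F_k$ and the rays $a_m+\mathbb R_{\ge0}b$ with $m\in\mathcal M_k$ and $b\in\operatorname{Ext}(B_{km})$.

**Lemma 4.4**
*Let $x\in F_k$.*

- **(a)** *$x\in CL_k$ if and only if $x$ lies on a wall of $k$.*
- **(b)** *If $x$ lies on two non-parallel walls of $k$, then $x\in\mathcal I_k$.*

*Proof.* A cell is an intersection of finitely many half-planes and translated cones, which we call its factors. The sectors of each gauge cover the plane, so $x$ lies in some cell $C$.

(a) A boundary point of any cell is a boundary point of one of its factors, and hence lies on a wall. Conversely, each wall misses the interior of the corresponding factor of $C$. So if $x$ is on a wall, then $x\in\operatorname{bd}(C)$.

(b) Suppose that $x\pm y\in C$ with $y\ne0$. The cones are pointed, so $x$ is not the apex of any of them. Every wall through $x$ is therefore a face of the corresponding factor of $C$. It thus contains $x\pm y$ and is parallel to $y$, contrary to the assumption. Hence $x\in\operatorname{Ext}(C)$. $\square$

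**Theorem 4.5**
*Let $X$ be an extreme point of $\mathrm{OPT}$ with $x_k\ne x_l$ for all $(k,l)\in E_X$. Then $x_k\in\mathcal I_k^{\delta}$ for all $k\in[K]$. In particular, $X\in\mathcal I_{rec}$.*

*Proof.* For $R\subseteq[K]$, the *$R$-guides* of facility $k$ are its walls together with the rays $x_l+\mathbb R_{\ge0}b$, where $l\in R$ is a neighbor of $k$ and $b\in D_{kl}$. Set $R_{-1}=\emptyset$ and
$$R_i=\{k\in[K]\mid x_k\text{ lies on two non-parallel $R_{i-1}$-guides of }k\},\qquad i\ge0 .$$
These sets increase with $i$, so they are eventually equal to some set $R$.

**Step 1: $R=[K]$.** Suppose that $S=[K]\setminus R$ is nonempty. For each $k\in S$, all $R$-guides of $k$ through $x_k$ are parallel. Choose $d_k\ne0$ parallel to all of them, arbitrarily if there are none. Consider vectors $Y=(y_1,\dots,y_K)$ with
$$y_k=\lambda_kd_k\quad(k\in S),\qquad y_k=0\quad(k\in R),$$
and require
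$$\det(x_k-x_l,\;y_k-y_l)=0\qquad\text{for all }(k,l)\in E_X\text{ with }k,l\in S.\tag{2}$$
Since $S$ induces a forest, (2) consists of at most $|S|-1$ homogeneous linear equations in the $|S|$ unknowns $\lambda_k$. So there is a solution $Y\neq0$.

Each $y_k$ is parallel to every wall of $k$ through $x_k$. Hence $X+tY$ is feasible for small $|t|$. Moreover, by (1), every term of $\Phi(X+tY)$ is affine near $t=0$:

- For demand terms of facilities in $S$, and for edges between $S$ and $R$, this follows from the choice of the $d_k$.
- For an edge inside $S$ it follows from (2), since a fundamental ray containing $x_k-x_l\ne0$ is parallel to this vector.
- All other terms are constant.

An affine function with a local minimum is constant. Thus $X\pm tY\in\mathrm{OPT}$ for small $t>0$, contradicting the extremality of $X$.

**Step 2: $R_\delta=[K]$.** If $k\in R_i\setminus R_{i-1}$ with $i\ge1$, then $k$ has a neighbor in $R_{i-1}\setminus R_{i-2}$, since otherwise its $R_{i-1}$-guides and its $R_{i-2}$-guides would be the same. Repeating this gives a path with $i$ edges, so $i\le\delta$.

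**Step 3: $k\in R_i$ implies $x_k\in\mathcal I_k^i$.** We use induction on $i$. If $x_k$ lies on two non-parallel walls, then $x_k\in\mathcal I_k\subseteq\mathcal I_k^i$ by Lemma 4.4(b). This covers $i=0$. Otherwise one of the two guides witnessing $k\in R_i$ is a ray $\rho$ issuing from $x_l$, for a neighbor $l\in R_{i-1}$. By induction, $x_l\in\mathcal I_l^{i-1}$.

Suppose that the second guide is a wall. By Lemma 4.4(a), $x_k\in CL_k$, and near $x_k$ the set $CL_k$ is contained in the walls through $x_k$. These lie on a single line, which is not parallel to $\rho$. As $x_k\ne x_l$, the point $x_k$ is an isolated point of $(\rho\setminus\{x_l\})\cap CL_k$, and rule (ii) applies.

Otherwise the second guide is also a ray from a neighbor in $R_{i-1}$. This neighbor is not $l$, because non-parallel rays from $x_l$ meet only in $x_l\ne x_k$. So rule (iii) applies. $\square$

To obtain [MUH18, Theorem 4.10], it remains to see that there is an extreme point.

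**Theorem 4.6**
*If (P) is anchored, then $\mathrm{OPT}$ has an extreme point. If (P) also has minimal dimension, then every extreme point of $\mathrm{OPT}$ lies in $\mathcal I_{rec}$. In particular, $\mathcal I_{rec}$ is then a finite dominating set.*

*Proof.* Each term of $\Phi$ is a maximum of finitely many affine functions. So (P) can be written as a feasible linear program bounded below by $0$, and $\mathrm{OPT}$ is nonempty, closed and convex. Such a set has an extreme point unless it contains a line [Roc72, Corollary 18.5.3].

Suppose that $X+\mathbb RY\subseteq\mathrm{OPT}$ with $Y\neq0$. The terms of $\Phi$ are nonnegative, so each is bounded on this line, which forces its argument to be constant. The edge terms give $y_1=\dots=y_K=:y\ne0$. It follows that there are no demand terms, and feasibility gives $F_k+\mathbb Ry=F_k$ for all $k$. So (P) is not anchored.

The remaining assertions follow from Theorem 4.5. $\square$

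**Example 4.7**
The number of rounds in Theorem 4.5 cannot be lowered in general. Take the path $1,2,\dots,K$ with unit weights, the $\ell_1$-norm and no demand points. Let $F_1=\{(1,0)\}$ and $F_k=\{k\}\times\mathbb R$ for $k\ge2$. The unique optimal solution is $x_k=(k,0)$. Only facility $1$ has an intersection point, so $\mathcal I_k^i=\emptyset$ for $i<k-1$. Hence $x_K$ first appears in round $K-1=\delta$.

### Location Problems without Minimal Dimension

Let $T$ be a spanning forest of the tree, with components $V_1,\dots,V_n$. The contracted problem $(P(T))$ arises from (P) by substituting one variable $x_j'$ for all $x_k$ with $k\in V_j$. Its regions are $\bigcap_{k\in V_j}F_k$, and the edges outside $T$ form its interaction tree. Terms joining $x'_j$ to the same demand point are merged into one, since a positive combination of polyhedral gauges is a polyhedral gauge. If its regions are nonempty, $(P(T))$ is again of the form (P).

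The *lift* of $X'=(x_1',\dots,x_n')$ is the vector $X$ with $x_k=x_j'$ for $k\in V_j$. The next result contains [MUH18, Corollary 4.13].

**Corollary 4.8**
*Let (P) be anchored. Then there is a spanning forest $T$ such that $(P(T))$ has the same optimal value as (P) and has an optimal solution in $\mathcal I_{rec}(P(T))$. Moreover, every extreme point of $\mathrm{OPT}$ is the lift of such a solution for some $T$.*

*Proof.* Let $X$ be an extreme point of $\mathrm{OPT}$, which exists by Theorem 4.6. Let $T$ consist of the edges with $x_k=x_l$. Then $X$ is the lift of a feasible solution $X'$ of $(P(T))$ in which adjacent facilities are distinct.

Lifting is linear and injective, and it preserves feasibility and objective values. Hence $X'$ is optimal, the two optimal values agree, and the optimal set of $(P(T))$ lifts into $\mathrm{OPT}$. Since $X$ is extreme in $\mathrm{OPT}$, the point $X'$ is extreme in the optimal set of $(P(T))$. Theorem 4.5 gives $X'\in\mathcal I_{rec}(P(T))$. $\square$

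## 5 Conclusion and Future Research

We have derived the FDS theorem for anchored planar problems with tree structure from one homogeneous linear system with more unknowns than equations. After contracting coinciding neighbors, the argument applies to every extreme point of the optimal set, and it bounds the depth of the recursion by the diameter of the tree.

The proof also shows why cycles are an obstacle. If the facilities in $S$ span a cycle, then (2) may have as many independent equations as unknowns, and the facilities can determine one another simultaneously. The triangle in [MUH18, Example 4.11] is of this kind. It would be interesting to know how large the linear systems are that must be added to the recursion when the interaction graph has few cycles.

## References

[DM85] R. Durier and C. Michelot. Geometrical properties of the Fermat-Weber problem. *European Journal of Operational Research*, 20(3):332–343, 1985.

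[Han66] M. Hanan. On Steiner's problem with rectilinear distance. *SIAM Journal on Applied Mathematics*, 14(2):255–265, 1966.

[LLW01] Y. Y. Li, K. S. Leung, and C. K. Wong. Steiner trees in general nonuniform orientations. *Computing*, 66, 2001.

[LMP90] O. Lefebvre, C. Michelot, and F. Plastria. Geometric interpretation of the optimality conditions in multifacility location and applications. *Journal of Optimization Theory and Applications*, 65(1):85–101, 1990.

[LRS11] L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[LS96] D. T. Lee and C. F. Shen. The Steiner minimal tree problem in the λ-geometry plane. In *Algorithms and Computation (ISAAC 1996)*, Lecture Notes in Computer Science 1178. Springer, 1996.

[MUH18] A. Maier, T. Ullmert, and H. W. Hamacher. Multifacility location problems with tree structure and finite dominating sets. Preprint, Technische Universität Kaiserslautern, 2018. urn:nbn:de:hbz:386-kluedo-51562.

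[Roc72] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1972.

[Whi96] W. Whiteley. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemporary Mathematics 197, pages 171–311. American Mathematical Society, 1996.

[WW85] J. E. Ward and R. E. Wendell. Using block norms for location modeling. *Operations Research*, 33(5):1074–1090, 1985.
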